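# How many local optima does it take to overfit?

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalization guarantees for algorithm configuration usually bound the capacity of an algorithm family. We give a guarantee that counts the solutions of the training problem instead. Suppose that $d$ parameters are tuned on a sum of $N$ twice continuously differentiable objectives, one per independent training instance, each multiplied by a uniformly random weight in $[1,1+1/N]$. We prove that for any fixed bounded performance measure, however discontinuous, with high probability every nondegenerate stationary point has generalization error $O(\sqrt{(d\ln N+\ln\beta)/N})$. Here $\beta$ is the largest expected number of nondegenerate stationary points in a random reweighting of at most $4d+1$ of the training instances. No convexity, Lipschitz bound or algebraic structure is assumed.

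If only nondegenerate local maxima are counted, the same guarantee holds for them with order $d^2$ in place of $d$. On general open parameter sets, this quadratic dependence is necessary up to a logarithm. A discrete version needs no smoothness and replaces $d$ by the neighborhood size. As a consequence, smooth or discrete algorithm families whose small training problems have few local optima can be tuned to near optimality, even when uniform convergence fails. The theorem also recovers the known bounds for piecewise-polynomial families up to logarithmic factors.

## 1 Introduction

A practitioner who tunes an algorithm collects problem instances and searches for parameters that do well on them. The search takes place on a *training landscape*: the average, over the instances, of some objective viewed as a function of the parameters. The landscape may have many local optima, which makes the search hard. The point that is found may also overfit, which makes it useless on future instances.

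These two risks have been studied separately. Experiments suggest that configuration landscapes, examined one parameter at a time, often have few significant local optima [Pushak and Hoos, 2018]. The theory of overfitting examines the algorithm's internal structure. Balcan et al. [2019] bound the pseudo-dimension of any family whose performance on each instance is a piecewise-structured function of the parameters. To apply their theorem one must describe the pieces, and for complicated algorithms the available descriptions are enormous. We ask whether the landscape itself contains enough information.

> *Can a training problem with few solutions overfit?*

With equal weights on the instances it can, even if its solution is always unique (Section 4.4). Our main result is that it cannot once the weights are perturbed very slightly, provided that solutions are counted on reweighted subsets of the training set. For stationary points, subsets of $O(d)$ instances suffice. A solution can overfit substantially only if a handful of the training instances already produce a landscape with exponentially many solutions.

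The distributional model we use is due to Gupta and Roughgarden [2017]. After the general theorem of Balcan et al. [2019], pseudo-dimension bounds were developed for arithmetic programs [Bartlett et al., 2022] and Pfaffian structure [Balcan et al., 2025a]. Piecewise-polynomial bilevel problems were treated by Le et al. [2026], with sharper bounds and lower bounds by Nguyen and Nguyen [2026]. Two earlier counting arguments are closest to ours. For a single parameter, it is enough to count the oscillations of each instance's performance function [Balcan et al., 2019, 2025b]. For $d$ parameters, Karpinski and Macintyre [1997] count components of intersections of at most $d$ level sets. All of these conditions force uniform convergence, and ours does not. Analyses of stationary points in statistics, such as that of Mei et al. [2018], rely on quantitative bounds on derivatives, which we do not need.

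Our proof borrows several ideas. Charging a solution to a few instances is the idea behind sample compression [Littlestone and Warmuth, 1986], its randomized variants [da Cunha et al., 2024], and the method of Clarkson and Shor [1989]. Random weights appear in the Bayesian bootstrap [Rubin, 1981, Newton and Raftery, 1994], and small perturbations in smoothed analysis [Spielman and Teng, 2004]. Blanc [2023] shows that subsampling protects against overfitting when each output has few bits, whereas our outputs are exact real vectors. We count solutions with the Kac–Rice formula [Azaïs and Wschebor, 2009].

The main difficulty is the following. By Carathéodory's theorem, a stationary point for $N$ instances is also stationary for some weighting of $d+1$ of them. This is not a compression scheme, because the weights are real numbers and can encode the whole sample. They cannot be rounded either, because performance may change arbitrarily under any change of the parameters. We show that they can be replaced by *uniformly random* weights, on a slightly larger subset, at a cost of $N^{O(d)}$ in probability.

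### 1.1 A theory based on counting solutions

We treat three notions of a solution. Each comes with a subset size $m$.

| Solutions | Requirement on the training objective | $m$ |
|---|---|---|
| Nondegenerate stationary points | $C^2$ in $d$ parameters | $4d+1$ |
| Nondegenerate local maxima | $C^2$ in $d$ parameters | $(d+1)(d+2)/2$ |
| Local optima in a countable graph of degree at most $\Delta$ | None | $\Delta+1$ |

For a set of at most $m$ training instances, give its members independent uniform weights in $[0,1]$ and consider the expected number of solutions. Let $\beta$ be the largest of these expectations, or $1$ if that is larger.

**Theorem 1.1.** *Draw $N\ge2$ independent training instances from any distribution, and give them independent uniform weights in $[1,1+1/N]$. Fix any measurable performance measure with values in $[0,1]$. In each of the three cases above, with probability at least $1-\delta$, every solution of the weighted training problem has average training performance within*
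$$O\left(\sqrt{\frac{m\ln N+\ln\beta+\ln(1/\delta)}{N}}\right)$$
*of its expected performance.*

The performance measure may differ from the training objective. The number $\beta$ is determined by the observed training set. Since all solutions are covered at once, the choice among them may depend on the data in any way.

The theorem concerns exact solutions. It also covers any fixed rounding of them, because rounding can be absorbed into the performance measure. It does not cover arbitrary approximate solutions.

### 1.2 Applications

- **Few local optima imply learnability.** Suppose that performance is $C^2$ on $[0,1]^d$, and that positive combinations of $(d+1)(d+2)/2$ instances have at most $\beta$ strict local maxima, even after a linear function is added. Then $\tilde O((d^2+\ln\beta)/\epsilon^2)$ samples suffice to find $\epsilon$-optimal parameters. Counting stationary points gives $\tilde O((d+\ln\beta)/\epsilon^2)$, and a finite configuration graph of any size gives $\tilde O((\Delta+\ln\beta)/\epsilon^2)$. The last two bounds are optimal up to logarithms (Sections 3.1 and 4.4).
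- **Nonconvex training of arbitrary algorithms.** When alignment or folding scores with integer features are fitted by latent-variable likelihood, every nondegenerate stationary point of the perturbed problem generalizes for any fixed program that later uses the scores (Section 4.1).
- **Counting roots.** For fixed $d$, a system of exponential sums with $N$ slightly perturbed terms has polynomially many nondegenerate roots in expectation (Section 4.2).
- **Piecewise structure.** We recover uniform convergence for discontinuous piecewise-polynomial families (Section 4.3).

## 2 Notation, problem statement, and tools

### 2.1 Notation

Instances come from a standard Borel space $\mathcal X$. The performance of the parameter setting $\rho$ on the instance $x$ is $u_x(\rho)\in[0,1]$. Following Balcan et al. [2019], we call $u_x$ a *dual function*. All objects indexed by $(\rho,x)$ are assumed to be jointly Borel measurable.

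The training set $S=(x_1,\dots,x_N)$ consists of independent instances, and
$$\widehat U(\rho)=\frac1N\sum_{i=1}^N u_{x_i}(\rho),\qquad U(\rho)=\mathbb E\,\widehat U(\rho).$$
Theorem 3.1 does not require the instances to be identically distributed. In statements about learning, they share one unknown distribution.

For $T\subseteq[N]$, we identify $\mathbb R^T$ with the vectors in $\mathbb R^N$ that vanish outside $T$. The space $\mathbb R^0$ is a point of measure one, and an empty determinant equals one.

### 2.2 Problem statement

We allow general systems of equations, so the results also apply to equilibria and fixed points.

**Definition 2.1 (Roots).** A *training system* assigns to each instance $x$ an open set $\Omega_x\subseteq\mathbb R^d$ and a $C^1$ map $g_x:\Omega_x\to\mathbb R^d$. Given $T\subseteq[N]$ and positive weights $(w_i)_{i\in T}$, a *root* of $(T,w)$ is a point $\rho\in\bigcap_{i\in T}\Omega_{x_i}$ with
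$$\sum_{i\in T}w_i\,g_{x_i}(\rho)=0\qquad\text{and}\qquad\det\sum_{i\in T}w_i\,Dg_{x_i}(\rho)\ne0.$$

When $g_x=\nabla f_x$ for a training objective $f_x$, the roots are the nondegenerate stationary points of $\sum_i w_if_{x_i}$.

**Definition 2.2 (Tests).** A *test of size $r$* consists of vectors $J_x(\rho)\in\mathbb R^r$ and a Borel family of sets $C_\rho\subseteq\mathbb R^r$, each closed under positive scaling. The point $\rho$ *passes* for $(T,w)$ if $\sum_{i\in T}w_iJ_{x_i}(\rho)\in C_\rho$.

We define *solutions* and the number $m$ in three settings.

- **(A)** Solutions are roots, and $m=4d+1$.
- **(B)** Solutions are roots that pass a test of size $r$, and $m=r+1$. We require $g_x(\rho)$ and $Dg_x(\rho)$ to be fixed linear functions of $J_x(\rho)$.
- **(C)** The parameter set is countable, solutions are the points that pass a test of size $r$, and $m=r+1$.

Nondegenerate local maxima fall under (B), with $J_x=(\nabla f_x,\nabla^2f_x)$ and $r=d(d+3)/2$. Local optima in a graph fall under (C), where $J_x(\rho)$ lists the differences $f_x(\rho)-f_x(\rho')$ over the neighbors $\rho'$ of $\rho$. We break ties between neighbors by a fixed total order.

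**Definition 2.3 (Solution count).** For nonempty $T\subseteq[N]$ and a Borel set $A$, let $\mu_T(A)$ be the expected number of solutions of $(T,v)$ in $A$, where $v$ is uniform on $[0,1]^T$ and the instances are fixed. Let $\beta_T\in[1,\infty]$ be the larger of $1$ and the total mass of $\mu_T$. Set
$$\beta(S)=\max_{1\le|T|\le m}\beta_T.$$

The tuner uses *perturbed weights* $w$, uniform on $[1,1+\sigma]^N$ and independent of $S$, where $0<\sigma\le1$. Our goal is to bound $|\widehat U(\rho)-U(\rho)|$ over all solutions of $([N],w)$.

### 2.3 Tools

We use Hoeffding's inequality and the following standard facts.

*Carathéodory's theorem.* A nonnegative combination of vectors is a nonnegative combination of a linearly independent subset of them.

*The area formula* [Evans and Gariepy, 1992]. If $\Psi$ is a $C^1$ map from an open subset of $\mathbb R^s$ to $\mathbb R^s$ and $h\ge0$ is Borel, then
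$$\int h(y)\,|\det D\Psi(y)|\,dy=\int\sum_{y:\Psi(y)=z}h(y)\,dz.$$
In particular, the critical values of $\Psi$ have measure zero (Sard's theorem).

*Kernel measure.* Let $E$ be a vector space with a Lebesgue measure, and let $\pi:E\to\mathbb R^s$ be a linear surjection. The *kernel measure* is the translation-invariant measure on $\ker\pi$ whose product with Lebesgue measure on $\mathbb R^s$ is the measure on $E$. Suppose that $\pi(w)=\sum_{i\in T}w_ia_i$ and that $a_B=(a_i)_{i\in B}$ is a basis. Then the kernel measure is Lebesgue measure in the coordinates $T\setminus B$, divided by $|\det a_B|$.

*Bézout's and Warren's bounds.* A system of $d$ polynomial equations of degree at most $D$ in $d$ variables has at most $D^d$ nonsingular solutions. Any $k$ polynomials of degree at most $D$ realize at most $(O(kD))^d$ strict sign patterns on $\mathbb R^d$ [Warren, 1968].

**Lemma 2.4.** *Let $Q$ be a polynomial of degree at most $s$ on $\mathbb R^n$, and let $\Gamma$ be the absolute value of its coefficient on a monomial $\xi^\alpha$ of degree $s$. Then $\int_{[0,1]^n}|Q|\ge12^{-s}\Gamma$.*

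*Proof.* The shifted Legendre polynomial $P_j$ is bounded by one on $[0,1]$ and is orthogonal to all polynomials of lower degree. It satisfies $\int_0^1t^jP_j(t)\,dt=(j!)^2/(2j+1)!\ge12^{-j}$. Integrate $Q$ against $\prod_iP_{\alpha_i}(\xi_i)$. Every monomial of $Q$ other than $\xi^\alpha$ has degree less than $\alpha_i$ in some variable $\xi_i$, so it contributes zero. □

## 3 General theorem

**Theorem 3.1 (Main generalization theorem).** *In each of the settings (A), (B) and (C), with probability at least $1-\delta$ over $S$ and the perturbed weights $w$, every solution $\rho$ of $([N],w)$ satisfies*
$$|\widehat U(\rho)-U(\rho)|\le\frac mN+\sqrt{\frac{4m\ln(4N/\sigma)+\ln\beta(S)+\ln(2/\delta)}{2N}}.\tag{1}$$

Theorem 1.1 is the case $\sigma=1/N$. The proof rests on an inequality that holds for every fixed training set. Let $\nu(A)$ be the expected number of solutions of $([N],w)$ in $A$ under the perturbed weights.

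**Theorem 3.2 (Domination by small subsets).** *In each of the settings (A), (B) and (C), for all instances $x_1,\dots,x_N$ and every Borel set $A$,*
$$\nu(A)\le\left(\frac{4N}\sigma\right)^{3m}\sum_{1\le|T|\le m}\mu_T(A).$$

This plays the role of Sauer's lemma. It turns a bound on the number of solutions for $m$ instances into polynomial growth for $N$ instances, and it also controls where the solutions lie.

*Proof of Theorem 3.1.* Put $K=(4N/\sigma)^{4m}$. For $1\le|T|\le m$, define
$$\epsilon_T=\sqrt{\frac{\ln(2K\beta_T/\delta)}{2N}},\qquad A_T=\Big\{\rho:\Big|\sum_{i\notin T}\big(u_{x_i}(\rho)-\mathbb E\,u_{x_i}(\rho)\big)\Big|>N\epsilon_T\Big\}.$$
If $\beta_T=\infty$, then $A_T$ is empty.

Condition on the instances in $T$. This fixes $\mu_T$ and $\epsilon_T$. By Hoeffding's inequality, each fixed $\rho$ lies in $A_T$ with probability at most $\delta/(K\beta_T)$. Integrating against $\mu_T$ gives $\mathbb E\,\mu_T(A_T)\le\delta/K$.

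Let $A$ be the set of points that violate (1). It depends on $S$ but not on $w$. The instances in $T$ contribute at most $m/N$ to the left side of (1), and $\beta_T\le\beta(S)$, so $A\subseteq A_T$ for every $T$. There are at most $N^m$ sets $T$. By Theorem 3.2, the probability that some solution lies in $A$ is therefore at most
$$\mathbb E\,\nu(A)\le(4N/\sigma)^{3m}N^m\,\delta/K\le\delta.\qquad\square$$

*Proof of Theorem 3.2.* The proof has two main steps.

1. Claims 3.3 and 3.4 express $\nu$ as the integral of an intensity $I(\rho)$, and bound each $\mu_T$ below by the integral of an intensity $I_T(\rho)$.
2. Claims 3.5 and 3.6 compare these intensities at a single point $\rho$. The comparison is linear algebra, which is why no bound on the derivatives is needed.

We begin with settings (A) and (B). For $\rho\in\bigcap_{i=1}^N\Omega_{x_i}$, let $G(\rho)$ be the $d\times N$ matrix with columns $g_{x_i}(\rho)$, and let $H(\rho,w)=\sum_iw_iDg_{x_i}(\rho)$. Let $Z$ be the set of points that are roots of $([N],w)$ for some positive $w$. The measure $\nu$ is concentrated on $Z$.

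**Claim 3.3.** *The set $Z$ has a countable partition into Borel sets $Y$, each of which has:*

- *an integer $0\le s\le d$ and an $s\times d$ matrix $P$ such that $G(\rho)$ and $PG(\rho)$ both have rank $s$ for all $\rho\in Y$;*
- *an injective $C^1$ map $\gamma$ from an open subset of $\mathbb R^s$ into $\bigcap_i\Omega_{x_i}$ whose image contains $Y$.*

*Proof.* Let $\rho_0$ be a root for the positive weights $w_0$, and let $s$ be the rank of $G(\rho_0)$. Choose $P$ and a set $B$ of $s$ columns so that $PG_B(\rho_0)$ is invertible.

By the implicit function theorem, for $w$ near $w_0$ the equation $G(\rho)w=0$ has a unique solution $\varphi(w)$ near $\rho_0$. This solution is a root, $\varphi$ is $C^1$, and $D\varphi(w_0)=-H(\rho_0,w_0)^{-1}G(\rho_0)$. For small $y\in\mathbb R^B$, put $\gamma(y)=\varphi(w_0+y)$. The derivative of $\gamma$ at zero has rank $s$, so $\gamma$ is injective near zero.

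Suppose that $\rho$ is close to $\rho_0$ and that $G(\rho)$ has rank $s$. Then $PG_B(\rho)$ is invertible, so $PG(\rho)$ and $G(\rho)$ have the same kernel. The vector $y=-(PG_B(\rho))^{-1}PG(\rho)w_0$ is small, and $w_0+y$ lies in this kernel. Uniqueness gives $\rho=\gamma(y)\in Z$.

Thus the points of rank $s$ in some open neighborhood of $\rho_0$ form a Borel subset of $Z$ with both required properties. Countably many such sets cover $Z$, and we make them disjoint. □

It suffices to prove the theorem for Borel subsets of one such $Y$. For $\rho=\gamma(y)\in Y$, define
$$a_i=Pg_{x_i}(\rho)\in\mathbb R^s,\qquad q(w)=\det\big(PH(\rho,w)D\gamma(y)\big).$$
The polynomial $q$ is homogeneous of degree $s$. Let $\chi(w)$ be the indicator that $\det H(\rho,w)\neq0$ and, in setting (B), that $\rho$ passes the test. Let $L_T=\{w\in\mathbb R^T:\sum_iw_ia_i=0\}$. When $(a_i)_{i\in T}$ spans $\mathbb R^s$, let $\lambda_T$ be the kernel measure on $L_T$. All of these objects depend on $\rho$.

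**Claim 3.4 (Kac–Rice formula).** *Let $A\subseteq Y$ be a Borel set on which $(a_i)_{i\in T}$ spans $\mathbb R^s$, and let $p$ be a Borel probability density on $\mathbb R^T$. Then*
$$\int p(w)\sum_{\rho\in A:\ G(\rho)w=0}\chi(w)\,dw=\int_{\gamma^{-1}(A)}\left(\int_{L_T}\chi\,|q|\,p\,d\lambda_T\right)dy.$$

*Proof.* By splitting $A$, we may assume that a single set $B\subseteq T$ gives a basis $a_B$ throughout $A$. On $Y$, the equation $G(\rho)w=0$ is equivalent to $PG(\rho)w=0$.

Fix $w_{T\setminus B}$. On the open set where $PG_B(\gamma(y))$ is invertible, the equation $PG(\gamma(y))w=0$ defines a $C^1$ function $w_B=\Psi(y)$. Differentiating the equation gives $PH\,D\gamma+a_B\,D\Psi=0$, so $|\det D\Psi|=|q|/|\det a_B|$. Apply the area formula to $\Psi$ with the integrand $\mathbb 1_A\,\chi\,p$, and then integrate over $w_{T\setminus B}$. □

Let $I(\rho)$ be the inner integral when $T=[N]$ and $p$ is the density of the perturbed weights. Let $I_T(\rho)$ be the inner integral when $p$ is the indicator of $[0,1]^T$, and set $I_T(\rho)=0$ if $(a_i)_{i\in T}$ does not span. For every Borel $A\subseteq Y$, Claim 3.4 gives
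$$\nu(A)=\int_{\gamma^{-1}(A)}I\,dy,\qquad\mu_T(A)\ge\int_{\gamma^{-1}(A)}I_T\,dy.\tag{2}$$
In setting (C), let $Y$ be a single point, take $s=0$ and $q=1$, and let $\chi$ indicate that the test is passed. Then (2) holds by definition. From now on, $\rho\in Y$ is fixed.

**Claim 3.5.** *In setting (A), some $T$ with $1\le|T|\le4d+1$ satisfies*
$$I(\rho)\le\sigma^{-d}(144N^3)^d(6N^2)^{3d+1}\,I_T(\rho).$$

*Proof.* We may assume that $I(\rho)>0$. Then $L_{[N]}$ contains a point $z\in[1,2]^N$.

*Coordinates.* Choose a basis $a_B$ that maximizes $V=|\det a_B|$. By Cramer's rule, $a_i=\sum_{b\in B}\theta_{ib}a_b$ with $|\theta_{ib}|\le1$. On $L_{[N]}$, the coordinates outside $B$ are free, and
$$w_b=-\sum_{i\notin B}\theta_{ib}w_i\qquad(b\in B).\tag{3}$$
Substituting (3) into $q$ and into $\det H(\rho,\cdot)$ gives homogeneous polynomials $Q$ and $Q'$ in the free coordinates, of degrees $s$ and $d$. Both are nonzero, because $I(\rho)>0$. Let $\Gamma$ be the largest absolute value of a coefficient of $Q$, attained at the monomial $w^\alpha$.

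*An upper bound on $I$.* When the free coordinates lie in $[1,2]$, we have $|Q|\le\Gamma(2N)^s$. The density of $w_B$ is at most $\sigma^{-s}$, and the density of the free coordinates integrates to one. Hence
$$I(\rho)\le V^{-1}\sigma^{-s}\,\Gamma\,(2N)^s.\tag{4}$$

*The choice of $T$.* Apply Carathéodory's theorem to $\sum_{i\notin B}z_i(a_i,1)\in\mathbb R^{s+1}$. This gives nonnegative numbers $(c_i)_{i\notin B}$, at most $s+1$ of them nonzero, with
$$\sum_{i\notin B}c_ia_i=\sum_{i\notin B}z_ia_i,\qquad\sum_{i\notin B}c_i\le2N.$$
Let $R$ consist of the support of $c$, the variables of $w^\alpha$, and the variables of one monomial that occurs in $Q'$. Then $1\le|R|\le3d+1$. Put $T=B\cup R$.

*A lower bound on $I_T$.* Consider the points of $L_T$ with $w_i=c_i+\xi_i/(2N)$ for $i\in R$, where $\xi\in[0,1]^R$. At $\xi=0$ we have $w_B=z_B$. By (3), each $w_b$ stays within $1/2$ of $z_b$ as $\xi$ varies. All coordinates therefore lie in $[0,3N]$. Dividing these points by $3N$ gives a subset of $L_T\cap[0,1]^T$ of kernel measure $V^{-1}(6N^2)^{-|R|}$.

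The restriction of $Q'$ to the variables in $R$ is a nonzero polynomial, so $\chi=1$ almost everywhere on this subset. The polynomial $\xi\mapsto Q(c+\xi/(2N))$ has a coefficient of absolute value $\Gamma(2N)^{-s}$ on $\xi^\alpha$. By Lemma 2.4, its average absolute value is at least $\Gamma(24N)^{-s}$. The division by $3N$ multiplies $Q$ by $(3N)^{-s}$. Therefore
$$I_T(\rho)\ge V^{-1}(6N^2)^{-|R|}\,\Gamma\,(72N^2)^{-s}.$$
Comparing this with (4) proves the claim. □

**Claim 3.6.** *In settings (B) and (C), $I(\rho)\le(2N/\sigma)^m\sum_{1\le|T|\le m}I_T(\rho)$.*

*Proof.* Let $b_i=(1,J_{x_i}(\rho))\in\mathbb R^m$. Let $E$ be the span of these vectors, and let $t\le m$ be its dimension. Write $\Phi(w)=\sum_iw_ib_i$.

By the definition of the settings, $\sum_iw_ia_i=\pi(\Phi(w))$ for a linear surjection $\pi:E\to\mathbb R^s$. Likewise, $\chi(w)|q(w)|=\psi(\Phi(w))$ for a function $\psi\ge0$ that is positively homogeneous of degree $s$. Let $\kappa$ be the kernel measure on $\ker\pi$, a space of dimension $t-s$.

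For a basis $(b_i)_{i\in B}$ of $E$, let $V_B$ be the volume of the parallelepiped $F_B=\Phi([0,1]^B)$. If $B\subseteq T$, the linear change of variables $w\mapsto(\Phi(w),w_{T\setminus B})$ gives
$$\int_{L_T}\chi|q|\,p\,d\lambda_T=\frac1{V_B}\int_{\ker\pi}\psi(e)\left(\int p(w)\,dw_{T\setminus B}\right)d\kappa(e),\tag{5}$$
where $w_B$ is determined by $\Phi(w)=e$. In particular, $I_B(\rho)=V_B^{-1}\int_{\ker\pi\cap F_B}\psi\,d\kappa$.

To bound $I(\rho)$, apply (5) with $T=[N]$ and a basis of largest volume $V_*$. The integral in parentheses is at most $\sigma^{-t}$, and it vanishes unless $e\in\Phi([1,2]^N)$. By Carathéodory's theorem, every such $e$ is a nonnegative combination of some basis $B$. The first coordinate shows that the coefficients sum to at most $2N$, so $e\in2NF_B$. Since $V_*\ge V_B$ for every $B$,
$$I(\rho)\le\sigma^{-t}\sum_B\frac1{V_B}\int_{\ker\pi\cap2NF_B}\psi\,d\kappa=\sigma^{-t}(2N)^{(t-s)+s}\sum_BI_B(\rho).\qquad\square$$

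The factors in Claims 3.5 and 3.6 are both at most $(4N/\sigma)^{3m}$. Integrating with (2) and summing over the sets $Y$ proves Theorem 3.2. □

### 3.1 Learning near-optimal parameters

When the training objective is the performance itself, generalization gives near optimality. Call a positive combination of at most $m$ dual functions a *small mixture*.

**Theorem 3.7.** *Let $\beta\ge1$, and assume one of the following.*

1. *The dual functions are $C^2$ on a neighborhood of the parameter set $[0,1]^d$, and $m=4d+1$. Every small mixture plus a linear function has at most $\beta$ nondegenerate stationary points when restricted to any open face of positive dimension.*
2. *The dual functions are $C^2$ on a neighborhood of the parameter set $[0,1]^d$, and $m=(d+1)(d+2)/2$. Every small mixture plus a linear function has at most $\beta$ strict local maxima on the cube.*
3. *The parameter set is a finite graph of degree at most $\Delta$, and $m=\Delta+1$. Every small mixture has at most $\beta$ local optima.*

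*Then, for $\epsilon,\delta\in(0,1/2)$ and every distribution,*
$$N=O\left(\frac{m\ln(m/\epsilon)+\ln\beta+\ln(1/\delta)}{\epsilon^2}\right)$$
*samples suffice to find $\hat\rho$ with $U(\hat\rho)\ge\max_\rho U(\rho)-\epsilon$ with probability at least $1-\delta$.*

*Proof.* Take $\sigma=1/N$. In cases 1 and 2, draw $c$ uniformly from $[-1/(dN),1/(dN)]^d$ and set $f_x(\rho)=u_x(\rho)+c\cdot\rho$. In case 3, set $f_x=u_x$. Let $\hat\rho$ maximize $\sum_iw_if_{x_i}$, using the fixed order to break ties in case 3.

Replacing $\widehat U$ by the weighted average changes each value by at most $1/N$, and the linear term varies by at most $1/N$. Hence
$$\widehat U(\hat\rho)\ge\max_\rho\widehat U(\rho)-3/N.\tag{6}$$

We next show that $\hat\rho$ is a solution. In case 3 this is immediate, in setting (C). In the other cases, fix $S$, $w$ and an open face. Sard's theorem, applied to the components of $c$ along the face, shows that almost surely all stationary points on the face are nondegenerate. There are then countably many. The remaining components of $c$ almost surely make every partial derivative normal to the face nonzero at all of these points.

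Now condition on $c$. On each face of positive dimension, use the training system given by the gradient of $f_x$ along the face. In case 1, $\hat\rho$ is almost surely either a vertex or a root on its face, and we use setting (A). In case 2, we use setting (B) with $J_x=(\nabla f_x,\nabla^2f_x)$. The test requires a negative definite Hessian along the face and negative inward normal derivatives. Every root that passes is a strict local maximum on the cube, and $\hat\rho$ almost surely passes unless it is a vertex.

In every case the solution count is at most $\beta$. Apply Theorem 3.1. In cases 1 and 2, take a union bound over the $3^d$ faces, using Hoeffding's inequality at the vertices. With probability at least $1-\delta/2$,
$$|\widehat U(\hat\rho)-U(\hat\rho)|=O\left(\sqrt{\frac{m\ln N+\ln(\beta/\delta)}N}\right).\tag{7}$$
Combining (6), (7) and Hoeffding's inequality at one maximizer of $U$, and then solving for $N$, proves the theorem. □

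If the mixtures may have negative coefficients, the guarantee extends to every configuration procedure, with no perturbation.

**Corollary 3.8.** *Suppose that a hypothesis of Theorem 3.7 holds for combinations with arbitrary real coefficients. Then, for $N\ge2$,*
$$\mathbb E\sup_\rho|\widehat U(\rho)-U(\rho)|=O\left(\sqrt{(m\ln N+\ln\beta)/N}\right).$$

*Proof.* Attach an independent uniform sign $\zeta$ to each instance, and use the utility $(1+\zeta u_x)/2$. Its expectation is $1/2$ everywhere, and it satisfies the hypothesis of Theorem 3.7. Equations (6) and (7), with $\delta=1/(4N)$, bound the Rademacher complexity $\mathbb E\sup_\rho\frac1N\sum_i\zeta_iu_{x_i}(\rho)$ by the stated quantity. Symmetrization finishes the proof. □

## 4 Applications

### 4.1 Applications in biology

In sequence alignment and RNA folding, an instance $x$ has a finite set $\mathcal L_x$ of candidate structures. Suppose that each structure $L$ has a feature vector $\phi(L)\in\{0,\dots,n\}^d$, which counts matches, gaps, stacked pairs and so on. The parameters define a distribution $p_\rho$ on $\mathcal L_x$ with $p_\rho(L)\propto e^{\rho\cdot\phi(L)}$. Two natural training objectives are
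$$f_x(\rho)=\ln p_\rho(\mathcal L'_x)\qquad\text{and}\qquad f_x(\rho)=\sum_Lp_\rho(L)\,\mathrm{acc}_x(L).$$
In the first, $\mathcal L'_x$ is the nonempty set of structures consistent with a partial reference. In the second, $\mathrm{acc}_x$ is any accuracy score. Neither objective is concave in general.

**Corollary 4.1.** *Train with either objective, using $N\ge2$ instances and perturbed weights with $\sigma=1/N$. Let $u_x(\rho)\in[0,1]$ be the performance of any fixed algorithm run with parameters $\rho$. With probability at least $1-\delta$, every nondegenerate stationary point satisfies*
$$|\widehat U(\rho)-U(\rho)|=O\left(\sqrt{\frac{d\ln(dnN)+\ln(1/\delta)}N}\right).$$

*Proof.* Substitute $y_j=e^{\rho_j}$. The partial derivatives $\partial f_x/\partial\rho_j$ become ratios of polynomials of degree at most $2dn$, with a common positive denominator. For $m=4d+1$ instances, clearing denominators gives $d$ equations of degree at most $2dnm$. Nondegenerate stationary points are nonsingular solutions of these equations, so $\beta(S)\le(2dnm)^d$. Apply Theorem 3.1. □

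The algorithm that uses the parameters does not enter the bound. It may be a progressive multiple aligner, for which the bound of Balcan et al. [2019] is exponential in the height of the guide tree. It may also be a program whose code is unavailable. Their bound covers all parameter settings, whereas Corollary 4.1 covers the stationary points of the training objective and does not assert that these maximize $U$.

### 4.2 Exponential sums

The analysis of topologically associating domains by Balcan et al. [2019] uses the fact that a sum of $N$ exponentials in one variable has at most $N$ roots. In $d$ variables, Khovanskii [1991] shows that $d$ linear combinations of the same $N$ exponentials have at most $2^{N(N-1)/2}(d+1)^N$ nondegenerate common roots. Theorem 3.2 lets us apply his bound to just $4d+1$ terms.

**Corollary 4.2.** *Let $a_1,\dots,a_N,c_1,\dots,c_N\in\mathbb R^d$ be arbitrary, and let $w$ be uniform on $[1,1+\sigma]^N$ with $0<\sigma\le1$. The expected number of nondegenerate roots in $\mathbb R^d$ of*
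$$\sum_{i=1}^Nw_i\,c_i\,e^{a_i\cdot\rho}=0$$
*is at most $2^{O(d^2)}(N/\sigma)^{O(d)}$.*

*Proof.* Apply Theorem 3.2 in setting (A) with $A=\mathbb R^d$. Khovanskii's bound gives $\mu_T(\mathbb R^d)\le2^{O(d^2)}$ for each of the at most $N^{4d+1}$ sets $T$. □

Bürgisser et al. [2019] prove a polynomial bound, for fixed $d$, when all coefficients are independent centered Gaussians. Corollary 4.2 starts from an arbitrary system and makes one small relative change to each term.

### 4.3 Connections to prior research on generalization guarantees

The sets $\Omega_x$ may depend on the instance, so Theorem 3.1 also applies to discontinuous landscapes. We illustrate this by rederiving, up to a logarithm, a bound that follows from Goldberg and Jerrum [1995].

**Corollary 4.3.** *Suppose that each instance has $k\ge1$ boundary polynomials $h_{x,1},\dots,h_{x,k}$, and that $u_x(\rho)=p_{x,b}(\rho)$, where $b_j=\mathbb 1\{h_{x,j}(\rho)\ge0\}$ and each $p_{x,b}$ is a polynomial. If all degrees are at most $D\ge1$ and $N>d$, then*
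$$\mathbb E\sup_{\rho\in\mathbb R^d}|\widehat U(\rho)-U(\rho)|=O\left(\sqrt{d\ln(kDN)/N}\right).$$

*Proof.* Fix $x_1,\dots,x_N$. By symmetrization, it suffices to bound the expectation of $\sup_\rho\frac1N\sum_i\zeta_iu_{x_i}(\rho)$ over uniform signs $\zeta$. For each sign vector, choose a point that comes within $1/N$ of the supremum. These points form a finite set $F$ inside some ball $\|\rho\|<R$. Choose $\tau>0$ so small that $h_{x_i,j}+\tau$ is negative at every point of $F$ where $h_{x_i,j}$ is negative.

For each $i$ and $b$, let $\Omega_{i,b}$ be the open set on which all of the polynomials
$$(2b_j-1)(h_{x_i,j}+\tau)\ \ (j\le k),\qquad2-p_{x_i,b},\qquad1+p_{x_i,b},\qquad R^2-\|\rho\|^2$$
are positive, and let $W_{i,b}$ be their product. For fixed $i$, these sets are disjoint and their union $\Omega_i$ contains $F$. On $\Omega_{i,b}$, define
$$\tilde u_i=p_{x_i,b},\qquad f_{(i,\zeta_i)}=\zeta_i\tilde u_i+\eta\ln W_{i,b}+c\cdot\rho,$$
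where $\eta>0$ and $c$ is uniform in a small ball. Put $\tilde u_i=0$ outside $\Omega_i$. Note that $\tilde u_i=u_{x_i}$ on $F$.

Take $\sigma=1/N$. The function $\sum_iw_if_{(i,\zeta_i)}$ tends to $-\infty$ at the boundary of $\bigcap_i\Omega_i$, so it has a maximizer $\hat\rho$ in that set. By Sard's theorem, $\hat\rho$ is almost surely nondegenerate. The logarithms are bounded above and are finite on $F$. Thus, if $\eta$ and $c$ are small enough, then for every $\zeta$,
$$\frac1N\sum_i\zeta_i\tilde u_i(\hat\rho)\ge\sup_\rho\frac1N\sum_i\zeta_iu_{x_i}(\rho)-O(1/N).$$

By Warren's bound, any $m=4d+1$ instances realize at most $(O(mkD))^d$ tuples of patterns $b$. For each tuple, clearing denominators gives stationarity equations of degree $O(mkD)$. Bézout's bound then gives $\ln\beta(S)=O(d\ln(2dkD))$. Condition on $c$ and apply Theorem 3.1, with $\delta=1/N$, to the independent instances $(i,\zeta_i)$ and the utility $(2+\zeta_i\tilde u_i)/4$. □

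Every application in Balcan et al. [2019] has hyperplane or threshold boundaries and polynomial pieces, after the substitution $s\mapsto1/s$ in the case of semidefinite rounding. Corollary 4.3 therefore recovers their sample bounds up to logarithmic factors. We do not claim to recover their theorem for abstract boundary and piece classes.

In the other direction, Theorem 3.7 does not follow from any bound on pseudo-dimension. Feldman [2016] showed that uniform convergence can fail for bounded convex losses in two dimensions, and the following is a smooth variant of his example. Let $\Lambda=27n$, and for $j\in[n]$ and $x\subseteq[n]$ put
$$\ell_j(\rho)=\frac{1+\Lambda^j\rho_1+\Lambda^{n-j}\rho_2}3,\qquad u_x(\rho)=\Big(1+\sum_{j\in x}\frac1{\ell_j(\rho)}\Big)^{-1}.$$
Each $u_x$ is smooth and concave on $[0,1]^2$, so Theorem 3.7 applies with $\beta=1$ for every $n$. At the point $(\Lambda^{-j},\Lambda^{j-n})$, we have $u_x\le1/2$ if $j\in x$ and $u_x\ge9/10$ otherwise. Let $x$ be a uniformly random subset, and let $n$ be much larger than $2^N$. With high probability, some $j$ belongs to no training instance. The corresponding point has $\widehat U\ge9/10$ and $U\le3/4$.

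### 4.4 Lower bounds

**The perturbation is necessary.** Let $x$ be uniform on $[2N]$, and let $g_x(\rho)=(N+1)^{-x}-\rho$ on $\mathbb R$. Every weighting has exactly one root, so $\beta(S)=1$. With equal weights, the digits of $N\rho$ in base $N+1$ at the root record how often each instance was drawn. Let $u_x(\rho)$ indicate that the $x$-th digit is nonzero. At the root, $\widehat U=1$ and $U\le1/2$.

**The terms $d$, $\Delta$ and $\ln\beta$ are necessary.**

**Theorem 4.4.** *For small $\epsilon$, in the worst case over families and distributions, expected error $\epsilon$ requires $\Omega((d+\ln\beta)/\epsilon^2)$ samples under hypothesis 1 or 2 of Theorem 3.7. Under hypothesis 3 with $\Delta\ge2$, it requires $\Omega((\Delta+\ln\beta)/\epsilon^2)$ samples.*

*Proof.* For $y\in[0,1]^n$, let $u_{(j,1)}(y)=y_j$ and $u_{(j,0)}(y)=1-y_j$. Choosing $y$ amounts to choosing a randomized classifier on $n$ points. Expected error $\epsilon$ therefore requires $\Omega(n/\epsilon^2)$ samples [Devroye and Lugosi, 1995].

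This family satisfies hypotheses 1 and 2 with $d=n$ and $\beta=1$. Its restriction to the hypercube graph, with lexicographic tie-breaking, satisfies hypothesis 3 with $\Delta=n$ and $\beta=1$.

Next, let $y$ trace a $C^2$ curve in $[0,1]^n$ that has $2^n$ quintic pieces and visits every vertex. The resulting one-parameter family satisfies hypotheses 1 and 2 with $\beta=O(2^n)$, and unused parameters can be added without changing this. Listing the vertices along a path gives hypothesis 3 with degree two and $\beta\le2^n$. In each case, take the larger of the two lower bounds. □

**Counting only local maxima costs $d^2$.** Near a stationary point, order $d^2$ instances may be needed to make the Hessian negative definite. The same dimension count appears in Kuiper's [1970] bound $d(d+3)/2$ for tight immersions.

**Theorem 4.5.** *Let $d\ge4$, $N=\binom d2+1$ and $\sigma\le1/N$. There are smooth dual functions on an open subset of $\mathbb R^d$, and a distribution, with the following properties. Every positive combination of any number of dual functions has at most one strict local maximum. With probability at least $0.95$, the perturbed training landscape has a nondegenerate local maximum at which $\widehat U-U\ge0.45$.*

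*Proof.* Let $x$ be uniform on $[M]$, where $M=10N^2$. The parameter set is a union of small disjoint balls, with one center $\rho_A$ for each $N$-element set $A\subseteq[M]$. Label the elements of $A$ by $0$ and by the pairs $\{a,b\}\subseteq[d]$. Let $E_{ab}=e_ae_b^\top+e_be_a^\top$, and put
$$H_{A,x}=\begin{cases}E_{ab}&\text{if }x\in A\text{ has label }\{a,b\},\\-\tfrac12\mathrm{Id}-\sum_{a<b}E_{ab}&\text{if }x\in A\text{ has label }0,\\\mathrm{Id}&\text{if }x\notin A.\end{cases}$$
On the ball around $\rho_A$, define
$$u_x(\rho)=\tfrac14+\tfrac12\mathbb 1\{x\in A\}+(\rho-\rho_A)^\top H_{A,x}(\rho-\rho_A).$$
The values lie in $[0,1]$ if the balls are small enough.

Consider a combination that gives total weights $\omega_0$ and $\omega_{ab}$ to the elements of $A$, and total weight $\omega'$ to all other instances. It has a strict local maximum in this ball exactly when
$$-\left(\tfrac12\omega_0-\omega'\right)\mathrm{Id}+\sum_{a<b}(\omega_{ab}-\omega_0)E_{ab}\tag{8}$$
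is negative definite, and the maximum is then at $\rho_A$. In that case the diagonal gives $\omega'<\omega_0/2$, and the $2\times2$ minors give $\omega_{ab}>\omega_0/2$. Every element of $A$ is thus heavier than every other instance, which can hold for at most one set $A$.

The training instances are distinct with probability at least $1-N^2/(2M)=0.95$. Let $A$ be the set they form. In (8), the diagonal entries are at most $-1/2$, and the absolute values of the other entries in each row sum to at most $(d-1)\sigma<1/2$. Hence $\rho_A$ is a nondegenerate local maximum. It has $\widehat U=3/4$ and $U=1/4+N/(2M)\le0.3$. □

## 5 Conclusion

We showed that, after a small random perturbation of the weights, the nondegenerate solutions of a smooth training problem generalize as if they came from a finite class of size $N^{O(d)}\beta$, where $\beta$ counts solutions on $O(d)$ instances. Analogous statements hold for local maxima and for discrete local search. The performance measure needs no structure beyond being bounded and measurable.

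Three questions remain open. First, the parameter set in Theorem 4.5 is disconnected, and that theorem concerns generalization. We do not know whether every learner needs order $d^2$ samples under hypothesis 2 of Theorem 3.7. Second, our count includes arbitrarily shallow solutions, and it would be useful to count only those of significant depth. Third, our results are statistical, and we give no efficient method for computing $\beta(S)$ or for finding a global optimum.
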